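\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\KL}{\operatorname{KL}}

\title{Regret bounds for continuous-time average-reward Markov decision processes observed on an arbitrarily coarse time grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

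\begin{document}
\maketitle

\begin{abstract}
We study reinforcement learning in a continuous-time Markov decision process with $S$ states and $A$ actions when the learner sees neither transitions nor holding times. Once every $\Delta$ time units it reads the current state and the accumulated reward, and may replace the policy. Such data need not identify the model. Nevertheless, for every $\Delta$, we obtain regret $\widetilde O(SA\sqrt{HT}+S^3A^2H\Delta)$ against the continuous-time optimum, where $H$ bounds the bias span and the jump rates are at most one. Thus the grid step enters only additively, and we show that a term linear in $\Delta$ is necessary. On irreducible models the same algorithm has logarithmic regret. For uniformly irreducible models, $\Delta\ge S$ and large $T$, we prove that the minimax regret is $S\sqrt{AHT}$ up to logarithmic factors. This is $\sqrt S$ times the rate under full observation, however coarse the grid.
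\end{abstract}

\section{Introduction}

Reinforcement learning (RL) theory usually assumes that the learner sees each transition of the system it controls. In discrete time this is natural, because the system and the learner share a clock. In continuous time they need not. A router or a trading engine applies a fixed rule to every event, while the learner that tunes the rule may receive only a periodic report of the current state and the revenue earned. Thousands of events can occur between two reports.

Gao and Zhou \cite{GZ} established logarithmic regret bounds for continuous-time Markov decision processes (CTMDPs) under the average-reward criterion. They work directly in continuous time because learning is sensitive to time discretization \cite{TBO}. Their learner records every jump and every holding time, and their algorithm and lower bound both rest on these observations. This leaves open how much of the continuous-time path a learner needs, and how much regret is caused by observing it on a grid.

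The obvious approaches fail. One cannot in general estimate the model, since different generators can have the same transition matrix over a step $\Delta$ \cite{SS,BS}. One can regard the sampled process as a discrete-time MDP, but its actions are the $A^S$ policies, so standard regret bounds become exponential. Existing guarantees in other continuous-time models refine the grid or pay for it in the leading term. The logarithmic bound of \cite{BGHZ} for discretely observed linear--quadratic models uses increasingly frequent observations. The bounds of \cite{BHX} are uniform as the step tends to zero, with the optimum of the discretized model as benchmark. The closest observation model is that of \cite{Zhao}, where policies run in continuous time and are measured at discrete times in each episode. Their leading term grows with the measurement gaps and depends on an eluder dimension of the sampled transition laws. In discrete time, \cite{EMM} treat aggregated rewards with fully observed states, and \cite{ZGN} treat aggregated rewards with no state observations.

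The purpose of this paper is to determine the cost of a coarse grid for tabular average-reward CTMDPs. We measure time so that all jump rates are at most one, and let $H$ bound the span of the bias function. Our results are as follows.

First, we give an algorithm whose regret is $\widetilde O(SA\sqrt{HT}+S^3A^2H\Delta)$ for every $\Delta$ (Theorem~\ref{thm:UB} and Corollary~\ref{cor:UB}). It needs no mixing assumption and no lower bound on the rates. On an irreducible model with gap $g$, its regret is logarithmic, and the coefficient of $\log T$ is $\widetilde O(SAH(1/g+S\Delta))$. Even a learner who sees the whole path gains from this. With $\Delta=1/S$ it replaces the factor $D^2S^2A$ of \cite{GZ}, where $D$ is the diameter, by $\widetilde O(HSA)$. Given a bound $H$, this is the dependence on $SA$ asked for in \cite[Section~4.2]{GZ}.

Second, we identify what the grid does cost. Every algorithm has regret at least of order $\sqrt{HSAT\min\{\Delta,S\}}$ (Theorem~\ref{thm:LB1}). For $\Delta\ge S$ we match this bound on uniformly irreducible models (Theorem~\ref{thm:sharp}). The hard instances have unit rates, so under full observation they are discrete-time MDPs, whose minimax regret is $\widetilde\Theta(\sqrt{HSAT})$ \cite{JOA,ZJ,BZ,ZZC}. The price of a coarse grid is therefore a factor $\sqrt S$, and it stops growing with $\Delta$.

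Third, the additive term must grow linearly in $\Delta$, unless the regret is linear in $T$ or exponential in $S$ (Theorem~\ref{thm:LB2}). Consequently, about $\sqrt T$ looks at the state are necessary and sufficient for $\sqrt T$ regret with a polynomial constant.

The upper bounds start from the fact that the reward collected in time $t$ is $\rho^*t$, minus the time integral of the suboptimality gaps, plus noise. This relation is linear in the unknown gain and gaps, and involves only occupation times. It is the relation behind continuous-time $q$-learning \cite{JZ} and direct advantage estimation \cite{Pan}. We combine it with optimistic elimination of value functions, an idea due to \cite{OLIVE} and developed in \cite{Dong,Du}, and with the determinant argument from linear bandits \cite{APS}. Two difficulties are specific to our problem. A regular grid can resonate with a nearly periodic chain, so snapshots give biased occupation times. We bound this bias, without any mixing assumption, by using a theorem of Yao \cite{Yao} on phase-type densities. Moreover, the sampling error has variance proportional to $\Delta$. We show that this variance is also proportional to the regret itself, which keeps $\Delta$ out of the leading term.

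Section~\ref{sec:form} formulates the problem. Section~\ref{sec:LB} proves the lower bounds. Section~\ref{sec:UB} presents and analyzes the main algorithm, Section~\ref{sec:sharp} gives the matching upper bound, and Section~\ref{sec:conc} concludes.

\section{Formulation of Learning from Snapshots}\label{sec:form}

A CTMDP $\cM$ has a state space $\cS$ of size $S\ge2$ and an action space $\cA$ of size $A\ge2$. While the state is $s$ and action $a$ is in force, a jump occurs at rate $\lambda(s,a)$. The jump pays $r(s,a)\in[0,1]$ and leads to state $j$, possibly equal to $s$, with probability $p(j|s,a)$. All of $\lambda,p,r$ are unknown. We assume a known upper bound $\lambda_{\max}$ on the rates and choose the time unit so that $\lambda_{\max}=1$. To restore general units, replace $T,\Delta,g$ below by $\lambda_{\max}T,\lambda_{\max}\Delta,g/\lambda_{\max}$.

Let $X_t$ be the state and $Y_t$ the reward accumulated by time $t$. A \emph{policy} is a map $\pi:\cS\to\cA$, and $Q_\pi$ is the generator of $X$ under $\pi$. We write $\spn(f)=\max f-\min f$. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides logarithmic factors.

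\begin{assumption}\label{as:span}
There are $\rho^*\in\mathbb R$ and $h^*:\cS\to\mathbb R$ such that
\begin{equation}\label{eq:bellman}
\rho^*=\max_{a\in\cA}\lambda(s,a)\Big[r(s,a)+\sum_jp(j|s,a)h^*(j)-h^*(s)\Big],\qquad s\in\cS,
\end{equation}
and $1+\spn(h^*)\le H$ for a known number $H$.
\end{assumption}

We denote this class of models by $\cH$. The number $\rho^*$ is the optimal average reward. Equation \eqref{eq:bellman} is solvable in every weakly communicating model \cite{Put}, and $\spn(h^*)$ is at most the diameter. Define the \emph{gap rate}
\[
\phi^*(s,a)=\rho^*-\lambda(s,a)\Big[r(s,a)+\sum_jp(j|s,a)h^*(j)-h^*(s)\Big].
\]
Evaluating \eqref{eq:bellman} at a minimizer and a maximizer of $h^*$ gives $\rho^*\in[0,1]$. Hence $0\le\phi^*\le H$, and $\min_a\phi^*(s,a)=0$ for each $s$.

\begin{definition}
A \emph{snapshot algorithm} with step $\Delta>0$ observes only $(X_{k\Delta},Y_{k\Delta})$, $k=0,1,\dots$. At time $k\Delta$ it selects a policy, possibly at random, on the basis of these observations. That policy is in force on $[k\Delta,(k+1)\Delta)$. The \emph{regret} is $R_T=\rho^*T-Y_T$.
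\end{definition}

As in \cite{Zhao}, the system executes the policy continuously and only the learner is restricted to the grid. Throughout, $T\ge3$ is a multiple of $\Delta$. Let $\pi_t$ be the policy in force at time $t$, and define the \emph{pseudo-regret} $\Phi_T=\int_0^T\phi^*(X_t,\pi_t(X_t))\,dt$. By the definition of $\phi^*$, the process $Y_t+h^*(X_t)-\rho^*t+\Phi_t$ is a martingale. Therefore
\begin{equation}\label{eq:decomp}
\E R_T=\E\Phi_T+\E[h^*(X_T)-h^*(X_0)].
\end{equation}

Some results use a quantitative form of the irreducibility assumption of \cite{BK,GZ}.

\begin{assumption}\label{as:irr}
Under every policy, the expected time to reach any state from any other state is at most $G-1$.
\end{assumption}

Let $\cH_G\subset\cH$ be the corresponding class. For $\cM\in\cH_G$, each policy $\pi$ has a unique stationary law $\mu_\pi$, which we also regard as a law on the pairs $(s,\pi(s))$. Since a state is left at rate at most one, $\mu_\pi(s)\ge1/G$. The average reward of $\pi$ is $\rho^\pi=\rho^*-\mu_\pi\cdot\phi^*$. For every $f:\cS\to\mathbb R$ there is a function $u$ with
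\begin{equation}\label{eq:poisson}
Q_\pi u=\mu_\pi f-f,\qquad \spn(u)\le G\spn(f).
\end{equation}
The bound holds because $u(s)-u(s')$ is the expected integral of $f-\mu_\pi f$ from $s$ until $s'$ is reached.

\section{Regret Lower Bounds}\label{sec:LB}

\subsection{Preliminaries}

All models in this section have $\lambda\equiv1$ and a distinguished state $\star$. A jump from $\star$ pays one and all other jumps pay zero. We write $b=1/H$ and assume $b\le1/4$. We will average over finitely many models, so we may fix the internal randomness of the algorithm.

The \emph{extended history} consists of the snapshots, the jump times, and for each jump the indicator that it ends in $\star$. It determines $Y$, and hence the policies used. We write $\KL(\PP,\PP')$ for the Kullback--Leibler divergence between its laws on $[0,T)$ under two models. The jump times form a unit-rate Poisson process in every model. Conditioning on them, the chain rule expresses $\KL(\PP,\PP')$ as the $\PP$-expectation of a sum with one term for each snapshot and one for each jump. The latter are Bernoulli divergences, for which
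\begin{equation}\label{eq:kl}
\operatorname{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}\le\frac{2(x-y)^2}{b},\qquad y\in[b,2b].
\end{equation}
If $U\in[0,T]$ is a function of the extended history, Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\E'U\ge\E U-T\sqrt{\KL(\PP,\PP')/2}.
\end{equation}

\subsection{Main results}

\begin{theorem}\label{thm:LB1}
Let $H\ge4$, $G\ge H+3S$, $\Delta\ge1$ and $T\ge HS^2A$. For every snapshot algorithm there are a model in $\cH_G$ with unit rates and an initial state for which
\[
\E R_T\ge c\sqrt{HSAT\min\{\Delta,S\}}.
\]
\end{theorem}

\begin{theorem}\label{thm:LB2}
Let $S\ge3$ and $H\ge4S$. For every snapshot algorithm there are a communicating model in $\cH$ and an initial state for which
\[
\E R_T\ge c\min\Big\{T,\ AH\Delta,\ \sqrt{A^{S-1}HT}\Big\}.
\]
\end{theorem}

In particular, with $T/\Delta=o(\sqrt T)$ snapshots, the worst-case regret is eventually at least $c\sqrt{A^{S-1}HT}$. The first construction combines the two-state example of \cite{JOA} with the product structure used for linear bandits \cite{DHK}. The second hides a combination lock, as in \cite{KAL}, in states that are rarely observed.

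\subsection{Proof of Theorem~\ref{thm:LB1}}\label{sec:LB1}

Let $n=S-1$, $\nu=\min\{\Delta,n\}$ and $\epsilon=\frac1{250}\sqrt{HAn\nu/T}\le1$. The states are $\star,1,\dots,n$. For $\kappa\in\cA^n$, define a model as follows. A jump from $\star$ ends in $\star$ with probability $1-b$. A jump from $i$ under action $a$ ends in $\star$ with probability $b(1+\epsilon1_{a=\kappa_i})$. Any jump that does not end in $\star$ ends in a uniformly chosen state of $\{1,\dots,n\}$. We draw $X_0$ uniformly from $\{1,\dots,n\}$.

Equation \eqref{eq:bellman} holds with $h^*(i)=0$, $h^*(\star)=H/(2+\epsilon)$ and $\rho^*=(1+\epsilon)/(2+\epsilon)$. Thus $\phi^*(i,a)=\epsilon/(2+\epsilon)\ge\epsilon/3$ for $a\ne\kappa_i$, and $\E R_T\ge\E\Phi_T$ by \eqref{eq:decomp}. The mean time to reach or to leave $\star$ is at most $H$. The mean time between successive uniform draws is at most $1+2bH=3$. So all mean hitting times are at most $H+3n$, and the model belongs to $\cH_G$.

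Call the current state \emph{hidden} if it is not $\star$ and no snapshot has been taken since it was drawn. Given the extended history, a hidden state is uniform on $\{1,\dots,n\}$ in every model. Let $U$ be the time in $[0,T)$ during which the state is hidden, and let $U_{i,a}$ be the part of this time during which $\pi_t(i)\ne a$. Then
\begin{equation}\label{eq:LB1a}
\E_\kappa R_T\ge\frac{\epsilon}{3n}\sum_{i=1}^n\E_\kappa U_{i,\kappa_i}.
\end{equation}

Fix $i$ and the other coordinates of $\kappa$. Let $\PP_a$ correspond to $\kappa_i=a$, and let $\PP_0$ correspond to the model with no favored action at $i$. We first bound $\E_0U$. The function $x(t)=\PP_0(X_t\ne\star)$ satisfies $x(0)=1$ and $x'\ge b(1-x)-2bx$, so $x\ge1/3$. For at least half of the times $t\in[0,T)$, the interval $(t-\frac12,t]$ contains no grid point. The state is hidden at such a time if $X_{t-1/2}\ne\star$, this interval contains exactly one jump, and that jump avoids $\star$. This event has probability at least $\frac13\cdot\frac12e^{-1/2}\cdot\frac12\ge\frac1{20}$. Hence $\E_0U\ge T/40$, and
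\begin{equation}\label{eq:LB1b}
\frac1A\sum_a\E_0U_{i,a}=\Big(1-\frac1A\Big)\E_0U\ge\frac T{80}.
\end{equation}

Next we bound $\KL(\PP_0,\PP_a)$. Snapshots contribute nothing, as their conditional laws agree in all models. A jump contributes only if the policy in force takes action $a$ at $i$. The two conditional probabilities of ending in $\star$ then differ by $b\epsilon/n$ if the state is hidden, by $b\epsilon$ if a snapshot has shown it to be $i$, and by zero otherwise. The expected number of jumps of the first kind is at most $T$. Each jump of the second kind follows its own snapshot in which a hidden state was found to be $i$, so their expected number is at most $T/(n\Delta)$. By \eqref{eq:kl},
\[
\frac1A\sum_a\KL(\PP_0,\PP_a)\le\frac{2b\epsilon^2}{A}\Big(\frac T{n^2}+\frac T{n\Delta}\Big)\le\frac{4b\epsilon^2T}{An\nu}=\frac4{250^2}.
\]
Now \eqref{eq:pinsker}, \eqref{eq:LB1b} and Jensen's inequality give $A^{-1}\sum_a\E_aU_{i,a}\ge T/160$. By \eqref{eq:LB1a}, the average of $\E_\kappa R_T$ over $\kappa$ is at least $\epsilon T/480$. The theorem follows. \qed

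\subsection{Proof of Theorem~\ref{thm:LB2}}

Let $n=S-2$ and
\[
\epsilon=\tfrac1{256}\min\Big\{1,\ AH\Delta/T,\ \sqrt{A^{S-1}H/T}\Big\},\qquad q=\epsilon b.
\]
The states are $\star,0,1,\dots,n$, with $X_0=0$, and we identify $n+1$ with $\star$. A model is indexed by a key $\kappa=(\kappa_0,\dots,\kappa_n)\in\cA^{n+1}$. A jump from $\star$ ends in $0$ with probability $b$ and otherwise in $\star$. A jump from $i\ne\star$ under action $a$ ends in $\star$ with probability $b$. With the remaining probability it proceeds as follows:
\begin{itemize}
\item if $a\ne\kappa_i$, it ends in $0$;
\item if $a=\kappa_i$ and $i\ge1$, it ends in $i+1$;
\item if $a=\kappa_0$ and $i=0$, it ends in $1$ with probability $q$ and otherwise in $0$.
\end{itemize}
This model is communicating. Let $\PP_\kappa$ be its law. Let $\PP_0$ be the law obtained with $q=0$, which does not depend on $\kappa$.

Let $m_i$ be the mean time to reach $\star$ from $i$ under the policy $\kappa$. Then $H/2\le m_0\le H$, while $m_i\le n\le H/4$ for $i\ge1$. Put $\rho^*=H/(H+m_0)\ge1/2$, $h^*(\star)=0$ and $h^*(i)=-\rho^*m_i$. These solve the evaluation equations of the policy $\kappa$. Since $h^*$ is smallest at $0$, they also solve \eqref{eq:bellman}. Moreover $\spn(h^*)\le H/2$, $\E R_T\ge\E\Phi_T$, and
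\[
\phi^*(0,a)=(1-b)q\rho^*(m_0-m_1)\ge\epsilon/11,\qquad a\ne\kappa_0.
\]
Let $U_\kappa$ be the time during which $X_t\ne\star$ and $\pi_t(0)\ne\kappa_0$. The expected time spent in $\{1,\dots,n\}$ is at most $qnT\le T/16$. Hence
\begin{equation}\label{eq:LB2a}
\E_\kappa R_T\ge\frac\epsilon{11}\Big(\E_\kappa U_\kappa-\frac T{16}\Big).
\end{equation}
Since $\PP_0(X_t=0)\ge1/2$, the average of $\E_0U_\kappa$ over $\kappa$ is at least $T/4$.

To bound $\KL(\PP_0,\PP_\kappa)$, consider an extended history that is possible under $\PP_0$ and whose current state is not $\star$. Let $\alpha$ be the conditional law of that state under $\PP_\kappa$. Let $\chi_i$ indicate that at least $i$ jumps have occurred and that the policies in force at the last $i$ of them prescribed, in order, $\kappa_0$ at $0$, \dots, $\kappa_{i-1}$ at $i-1$. We claim that
\begin{equation}\label{eq:filter}
\alpha(i)/\alpha(0)\le q(1-q)^{-i}\chi_i\le2q\chi_i,\qquad1\le i\le n.
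\end{equation}
After a snapshot or a departure from $\star$ we have $\alpha(0)=1$. At any other jump that avoids $\star$, under policy $\pi$, Bayes' rule gives new weights proportional to
\[
\alpha'(0)\ge(1-q)\alpha(0),\qquad\alpha'(1)=q\alpha(0)1_{\pi(0)=\kappa_0},\qquad\alpha'(i+1)=\alpha(i)1_{\pi(i)=\kappa_i}\quad(1\le i<n).
\]
This proves \eqref{eq:filter} by induction.

A snapshot therefore contributes $\log(1/\alpha(0))\le2q\sum_i\chi_i$ to the divergence. At a jump, the two probabilities of ending in $\star$ differ by at most $2q\chi_n1_{\pi(n)=\kappa_n}$. Snapshots at $\star$ and jumps from $\star$ contribute nothing. For a fixed history and a uniform key, $\chi_i$ has mean at most $A^{-i}$, and $\chi_n1_{\pi(n)=\kappa_n}$ has mean at most $A^{-(S-1)}$. By \eqref{eq:kl}, the average of $\KL(\PP_0,\PP_\kappa)$ is at most
\[
\frac{4\epsilon bT}{A\Delta}+\frac{8b\epsilon^2T}{A^{S-1}}\le\frac1{32}.
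\]
By \eqref{eq:pinsker}, the average of $\E_\kappa U_\kappa$ is at least $T/8$. Then \eqref{eq:LB2a} gives $\E_\kappa R_T\ge\epsilon T/176$ for some $\kappa$. \qed

\section{The Snapshot-UCRL Algorithm and Its Regret Upper Bound}\label{sec:UB}

\subsection{The Snapshot-UCRL algorithm}

\subsubsection{Estimating occupation times from a grid}

Suppose a policy $\pi$ is run from an arbitrary state, with time and reward counted from the start of the run. For $t=n\Delta$ define
\[
\widehat\Phi_t=\Delta\sum_{k=0}^{n-1}\phi^*(X_{k\Delta},\pi(X_{k\Delta})),\qquad
\xi_t=Y_t-\rho^*t+\Phi_t,\qquad\zeta_t=\Phi_t-\widehat\Phi_t.
\]
Then
\begin{equation}\label{eq:regression}
Y_t=\rho^*t-\widehat\Phi_t+\xi_t-\zeta_t.
\end{equation}
The term $\rho^*t-\widehat\Phi_t$ is linear in $(\rho^*,\phi^*)$, with observed coefficients. To control the sampling error $\zeta$ we use the following result, conjectured by O'Cinneide \cite{OC} and proved by Yao \cite{Yao}; see also \cite{HHHT}.

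\begin{theorem}[Yao]\label{thm:yao}
If $\varphi$ is the density of the absorption time of a continuous-time Markov chain with $n$ transient states and one absorbing state, then $\varphi(t)/t^{n-1}$ is nonincreasing on $(0,\infty)$.
\end{theorem}

\begin{lemma}\label{lem:alias}
Let $Q$ be any generator on $S$ states, $P_t=e^{tQ}$, and $0\le f\le F$. For every $\Delta>0$ there is a function $u$ such that
\[
u-P_\Delta u=\int_0^\Delta P_tf\,dt-\Delta f,\qquad\|u\|_\infty\le4SF\Delta.
\]
\end{lemma}

\begin{proof}
Start the chain at $x$, and kill it at rate $\varepsilon+\varepsilon^2$ in state $y$ and at rate $\varepsilon^2$ elsewhere. The density of the killing time, divided by $\varepsilon$, tends to $P_t(x,y)$ as $\varepsilon\to0$. By Theorem~\ref{thm:yao}, $P_t(x,y)/t^{S-1}$ is nonincreasing. That is, $tQP_t\le(S-1)P_t$ entrywise. The rows of $QP_t$ sum to zero, so in the operator norm on $\ell^\infty$,
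\[
\|QP_t\|\le2S/t,\qquad\|Q^2P_t\|\le\|QP_{t/2}\|^2\le16S^2/t^2.
\]
Put $e=\int_0^\Delta P_tf\,dt-\frac\Delta2(f+P_\Delta f)$. Then $P_{k\Delta}e$ is the error of the trapezoidal rule for $t\mapsto P_tf$ on $[k\Delta,(k+1)\Delta]$. Its norm is at most $F\Delta$. For $k\ge1$, since $Q$ annihilates constants, it is also at most
\[
\frac{\Delta^3}{12}\cdot\frac{16S^2}{(k\Delta)^2}\cdot\frac F2=\frac{2S^2F\Delta}{3k^2}.
\]
Thus $u=\sum_{k\ge0}P_{k\Delta}e-\frac\Delta2f$ is well defined and solves the equation. Splitting the sum after $k=S$ gives $\|u\|_\infty\le(S+1+\frac23S+\frac12)F\Delta\le4SF\Delta$.
\end{proof}

Set $B=2H+16SH\Delta$. In the next lemma the variance of $\xi$ does not involve $\Delta$, and the variance of $\zeta$ scales with the pseudo-regret instead of the elapsed time.

\begin{lemma}\label{lem:mgf}
Let $\cM\in\cH$, and let $\tau$ be a bounded stopping time taking values in the grid. Then
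\begin{align}
\E\exp\big(\eta\xi_\tau-2\eta^2H\tau\big)&\le1+2|\eta|H\le2,&&|\eta|\le1/(2H),\label{eq:mgf1}\\
\E\exp\big(\eta\zeta_\tau-\eta^2B(\Phi_\tau+\widehat\Phi_\tau)\big)&\le2,&&|\eta|\le1/B.\label{eq:mgf2}
\end{align}
\end{lemma}

\begin{proof}
Shift $h^*$ so that $-H\le h^*\le-1$, and let $Z_t=e^{\eta\xi_t}(1+\eta h^*(X_t))$. We suppress the current pair $(s,a)$ and write $ph^*=\sum_jp(j|s,a)h^*(j)$. The drift of $Z$, divided by $e^{\eta\xi_t}$, equals
\begin{align*}
&\lambda\big[e^{\eta r}(1+\eta ph^*)-(1+\eta h^*)\big]+\eta(\phi^*-\rho^*)(1+\eta h^*)\\
&\qquad=\lambda\big[e^{\eta r}-1-\eta r+\eta(e^{\eta r}-1)ph^*\big]+\eta^2h^*(\phi^*-\rho^*),
\end{align*}
by the definition of $\phi^*$. We have $e^{\eta r}-1-\eta r\le\eta r(e^{\eta r}-1)\le\eta(e^{\eta r}-1)$ and $ph^*\le-1$, so the bracket is nonpositive. Since $h^*\phi^*\le0$, the last term is at most $\eta^2H\le2\eta^2H(1+\eta h^*)$. Hence $e^{-2\eta^2Ht}Z_t$ is a supermartingale. The ratio of any two values of $1+\eta h^*$ is at most $1+2|\eta|H$, and optional stopping gives \eqref{eq:mgf1}.

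For \eqref{eq:mgf2}, apply Lemma~\ref{lem:alias} to $Q_\pi$ and $f=\phi^*(\cdot,\pi(\cdot))$, and put $\bar u=4SH\Delta\le B/4$. The increment $D=\int_0^\Delta f(X_t)\,dt-\Delta f(X_0)$ satisfies $|D|\le\bar u/4$ and $\E_s[D+u(X_\Delta)]=u(s)$. The number $y=\eta D-4\eta^2\bar u|D|$ satisfies $|y|\le2|\eta D|\le1$, so
\[
e^y\le1+y+y^2\le1+\eta D-3\eta^2\bar u|D|.
\]
Multiplying by $1+\eta u(X_\Delta)\in[\frac34,\frac54]$ gives $e^y(1+\eta u(X_\Delta))\le1+\eta(D+u(X_\Delta))$. The right side has mean $1+\eta u(s)$. Thus, with $D_k$ the successive increments of $\zeta$,
\[
\exp\Big(\eta\zeta_{n\Delta}-4\eta^2\bar u\sum_{k<n}|D_k|\Big)\big(1+\eta u(X_{n\Delta})\big)
\]
is a supermartingale. Since $\sum_{k<n}|D_k|\le\Phi_{n\Delta}+\widehat\Phi_{n\Delta}$, optional stopping gives \eqref{eq:mgf2}.
\end{proof}

\subsubsection{The algorithm}

Let $d=SA+1$. The algorithm estimates only $\theta^*=(\rho^*,\phi^*)$, which lies in the compact set
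\[
\Theta=\Big\{(\rho,\phi)\in[0,1]\times[0,H]^{\cS\times\cA}:\ \min_a\phi(s,a)=0\text{ for all }s\Big\}\subset\mathbb R^d.
\]
It runs in episodes, each with one policy. For episode $k$, let $t_k$ be its length and $y_k$ its reward. Let $n_k(s,a)$ be $\Delta$ times the number of its grid intervals that begin in state $s$ with action $a$ in force. Put
\[
x_k=(t_k,-n_k)\in\mathbb R^d,\qquad e_k(\theta)=y_k-x_k\cdot\theta.
\]
Given $\delta\in(0,1)$, let $M=\lceil\log_2T\rceil$ and define, for $m\ge0$,
\begin{gather*}
J_m=4d\log(2^{m+1}dH),\qquad K=\lceil(M+1)J_M\rceil,\qquad\beta_m=J_m\log(20K)+\log(1/\delta),\\
w_m=1024\,\beta_m(2^mH+B),\qquad\tau_m=2^mw_m.
\end{gather*}
Note that $\max\{1,\Delta\}\le w_m\le w_{m+1}\le4w_m$. The \emph{level} of a duration $t\le T$ is $m(t)=\min\{m:t\le\tau_m\}\le M$. The level of episode $k$ is $m_k=m(t_k)$.

\medskip
\noindent\textbf{Algorithm 1 (Snapshot-UCRL).} For $k=1,2,\dots$, until time $T$:
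\begin{enumerate}
\item Form the confidence region
\[
\cC_k=\Big\{\theta\in\Theta:\ \sum_{j<k:\,m_j=m}e_j(\theta)^2\le w_m^2\ \text{ for every }m\Big\}.
\]
\item Choose $\theta_k=(\rho_k,\phi_k)\in\cC_k$ with the largest $\rho_k$, or any $\theta_k\in\Theta$ if $\cC_k$ is empty. Choose a policy $\tilde\pi_k$ with $\phi_k(s,\tilde\pi_k(s))=0$ for all $s$.
\item Run $\tilde\pi_k$ until the first grid time at which the elapsed time $t$ and the reward $y$ of the episode satisfy $\rho_kt-y\ge4w_{m(t)}$.
\end{enumerate}

Thus a policy is kept until it has clearly earned less than was predicted. An episode is \emph{complete} if it ends by the rule in step 3; the last one may instead be cut off at $T$. The shortfall $\rho_kt-y$ grows by at most $\Delta$ in one grid interval. Hence every episode satisfies
\begin{equation}\label{eq:shortfall}
\rho_kt_k-y_k\le5w_{m_k}.
\end{equation}

\subsection{Regret upper bound}

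Write $\iota_\epsilon=\log(2SAH/\epsilon)$ and $\ell=\log(SA\log(HT))$.

\begin{theorem}\label{thm:UB}
Let $\cM\in\cH$ and $\Delta>0$. From any initial state, with probability at least $1-\delta$, Snapshot-UCRL satisfies, for all $\epsilon\in(0,1]$,
\[
\Phi_T\le24\epsilon T+C\,SAH\iota_\epsilon\Big(\frac1\epsilon+S\Delta\iota_\epsilon\Big)\Big(\log\frac1\delta+SA\iota_\epsilon\ell\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:UB}
Take $\delta=1/(HT)$.
\begin{enumerate}
\item[(i)] For every $\cM\in\cH$, we have $\E R_T=\widetilde O\big(SA\sqrt{HT}+S^3A^2H\Delta\big)$.
\item[(ii)] Suppose $\cM\in\cH_G$ has a suboptimal policy, and let $g=\min\{\rho^*-\rho^\pi:\rho^\pi<\rho^*\}$. Then
\[
\E R_T\le C\,SAH\iota_g\Big(\frac1g+S\Delta\iota_g\Big)\big(\log(HT)+SA\iota_g\ell\big)+C\,SA(GH)^3.
\]
\end{enumerate}
\end{corollary}

The algorithm does not use $g$ or $G$. In (ii), $\iota_g$ does not depend on $T$, and $\ell$ grows as $\log\log T$.

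\begin{remark}
In the protocol of \cite{GZ}, the whole path is seen but actions change only at jumps. A learner there can run Algorithm 1 with $\Delta=1/S$, waiting for the next jump before starting each episode. A wait adds no pseudo-regret after an optimal policy, and otherwise adds at most $H/\min_{s,a}\lambda(s,a)$ in expectation. The estimates in Section~\ref{sec:corproof} also bound the expected number of suboptimal episodes on the event of Theorem~\ref{thm:UB}, uniformly in $T$. So the coefficient of $\log T$ remains $O(SAH\iota_g^2/g)$.
\end{remark}

\begin{remark}
The order $SAH/g$ is needed even under full observation. In Section~\ref{sec:LB1}, take $H\ge\max\{S,4\}$ and any $\epsilon\le1/2$, and let a jump from $i$ under $a\ne\kappa_i$ return to $i$ whenever it avoids $\star$. The functions $h^*$ and $\phi^*$ do not change. A suboptimal policy meets a wrong action in each excursion from $\star$ with probability at least $1/3$. It then uses that action for a mean time $H$, while a cycle has mean length at most $2H$. Hence $g\ge\epsilon/18$. Any wrong action becomes uniquely optimal if its probability of reaching $\star$ is raised to $b(1+2\epsilon)$, at a divergence of at most $8b\epsilon^2$. The constant in the lower bound of \cite{BK} and \cite[Theorem~3.1]{GZ} is therefore at least $cSAH/g$.
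\end{remark}

\subsection{Proof of Theorem~\ref{thm:UB}}

We first bound the number of episodes while $\theta^*$ lies in the confidence region. We then use this bound to show that $\theta^*$ stays there. Let $\Phi^{(k)},\widehat\Phi^{(k)},\xi^{(k)},\zeta^{(k)}$ be the quantities in \eqref{eq:regression} for episode $k$, so that $e_k(\theta^*)=\xi^{(k)}-\zeta^{(k)}$.

\subsubsection{Bounding the number of episodes}

\begin{lemma}\label{lem:count}
Suppose episodes $1,\dots,k-1$ are complete and $\theta^*\in\cC_k$. Then at most $J_m-1$ of them have level $m$.
\end{lemma}

\begin{proof}
Renumber the episodes of level $m$ as $1,\dots,J$. Put $z_j=x_j/w_m$, $v_j=\theta_j-\theta^*$ and
\[
V_j=\frac{I}{dH^2}+\sum_{i<j}z_iz_i^\top.
\]
The confidence regions are nested, so both $\theta_j$ and $\theta^*$ satisfy the level-$m$ constraint at the start of episode $j$. Since $\|v_j\|_2^2\le dH^2$, the triangle inequality gives $v_j^\top V_jv_j\le1+4=5$.

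The choice of the policy gives $n_j\cdot\phi_j=0$, so $e_j(\theta_j)=y_j-\rho_jt_j\le-4w_m$. Also $|e_j(\theta^*)|\le w_m$. Hence $z_j\cdot v_j\ge3$. By the Cauchy--Schwarz inequality, $z_j^\top V_j^{-1}z_j\ge9/5$, and so $\det V_{j+1}\ge\frac{14}5\det V_j\ge e\det V_j$.

On the other hand, $\|z_j\|_2^2\le2\cdot4^m$. Bounding the determinant by the trace, we get $e^J\le(1+2JH^24^m)^d$. With $x=J/d$ this implies
\[
e^x\le1+2dH^24^mx\le3dH^24^me^{x/2}.
\]
Thus $J\le2d\log(3dH^24^m)\le J_m-1$.
\end{proof}

\subsubsection{Validity of the confidence regions}

\begin{proposition}\label{prop:good}
There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following hold. For each $m$, at most $J_m$ episodes have level $m$. There are at most $K$ episodes in all. Every episode satisfies $\Phi^{(k)}\le6w_{m_k}$.
\end{proposition}

\begin{proof}
Give length zero to episodes that never start. Put $\eta_m=16\beta_m/w_m$, so that $\eta_mB\le1/64$. For each $m\le M$ and each nonempty $\mathcal I\subset\{1,\dots,K\}$ with $|\mathcal I|\le J_m$, fix a $\frac12$-net of the unit sphere of $\mathbb R^{\mathcal I}$ with at most $5^{|\mathcal I|}$ points. Let $\mathcal E$ be the event that, for all such $m$ and $\mathcal I$ and all net points $v$,
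\begin{align}
\sum_{j\in\mathcal I}v_j\xi^{(j)}&\le2\eta_mH\sum_{j\in\mathcal I}v_j^2t_j+\frac{\beta_m}{\eta_m},\label{eq:E1}\\
\sum_{j\in\mathcal I}v_j\zeta^{(j)}&\le\eta_mB\sum_{j\in\mathcal I}v_j^2\big(\Phi^{(j)}+\widehat\Phi^{(j)}\big)+\frac{\beta_m}{\eta_m}.\label{eq:E2}
\end{align}
Apply Lemma~\ref{lem:mgf} with $\eta=\eta_mv_j$, conditionally at the start of each episode $j\in\mathcal I$. By Markov's inequality, each of these bounds fails with probability at most $2^{|\mathcal I|}e^{-\beta_m}$. There are at most $K^{J_m}$ sets $\mathcal I$, and $J_m\ge m+2$. Therefore
\[
\PP(\mathcal E^c)\le2\sum_m(10K)^{J_m}e^{-\beta_m}=2\delta\sum_m2^{-J_m}\le\delta.
\]

We now work on $\mathcal E$ and argue by induction, starting from $\theta^*\in\cC_1=\Theta$. Suppose episode $k$ starts and $\theta^*\in\cC_k$. By Lemma~\ref{lem:count}, for each $m$, at most $J_m$ of the episodes $1,\dots,k$ have level $m$. In particular $k\le K$. Now let $m=m_k$ and $\mathcal I=\{j\le k:m_j=m\}$. Write $\xi$ and $\zeta$ for the vectors $(\xi^{(j)})_{j\in\mathcal I}$ and $(\zeta^{(j)})_{j\in\mathcal I}$.

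Some net point satisfies $v\cdot\xi\ge\|\xi\|_2/2$. Since $t_j\le\tau_m$ on $\mathcal I$, \eqref{eq:E1} gives
\[
\|\xi\|_2\le4\eta_mH\tau_m+2\beta_m/\eta_m=64\beta_m2^mH+w_m/8\le w_m/4.
\]
For $j\in\mathcal I$ we have $\theta^*\in\cC_j$, and hence $\rho_j\ge\rho^*$. By \eqref{eq:shortfall},
\[
\Phi^{(j)}=\xi^{(j)}+\rho^*t_j-y_j\le w_m/4+5w_m\le6w_m.
\]
It follows that $\Phi^{(j)}+\widehat\Phi^{(j)}=2\Phi^{(j)}-\zeta^{(j)}\le11w_m+\|\zeta\|_2$. Now \eqref{eq:E2} gives
\[
\|\zeta\|_2\le\frac{11w_m+\|\zeta\|_2}{32}+\frac{w_m}8,
\]
so $\|\zeta\|_2\le w_m/2$. Thus $\|\xi-\zeta\|_2\le w_m$. The constraints at the other levels are unchanged, so $\theta^*\in\cC_{k+1}$. This completes the induction and proves all three assertions.
\end{proof}

\subsubsection{Completion of the proof}

Work on $\mathcal E$ and let $m^*=\lceil\log_2(1/\epsilon)\rceil$. An episode $k$ of level $m+1$, with $m\ge m^*$, lasts longer than $\tau_m$ and satisfies
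\begin{equation}\label{eq:long}
\Phi^{(k)}\le6w_{m+1}\le24w_m\le24\epsilon\tau_m.
\end{equation}
Such episodes contribute at most $24\epsilon T$ in total. The episodes of level at most $m^*$ contribute at most
\begin{equation}\label{eq:short}
6\sum_{m\le m^*}J_mw_m\le CJ_{m^*}\beta_{m^*}\big(2^{m^*}H+(m^*+1)B\big).
\end{equation}
Here $J_{m^*}\le CSA\iota_\epsilon$ and $\log(20K)\le C\ell$. The last factor in \eqref{eq:short} is at most $CH(1/\epsilon+S\Delta\iota_\epsilon)$. This proves Theorem~\ref{thm:UB}. \qed

\subsection{Proof of Corollary~\ref{cor:UB}}\label{sec:corproof}

Since $\Phi_T\le HT$, equation \eqref{eq:decomp} gives $\E R_T\le\E[\Phi_T1_{\mathcal E}]+1+H$. For (i), take $\epsilon=SA\sqrt{H/T}$ if this is at most one. Otherwise use $R_T\le T$.

For (ii), take $\epsilon=g/96$. The episodes of level at most $m^*$ are covered by \eqref{eq:short}. An optimal policy incurs no pseudo-regret, because $\mu_\pi\cdot\phi^*=0$ and $\mu_\pi$ charges every state. It remains to treat long episodes with a suboptimal policy $\pi$.

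Let $u$ solve \eqref{eq:poisson} for $f=\phi^*(\cdot,\pi(\cdot))$. Put $\eta=1/(GH)$ and $V=1+\eta(\max u-u)\in[1,2]$. Then $Q_\pi V-\eta fV\le-\eta g\le-\eta gV/2$. Hence $e^{-\eta\Phi_t+\eta gt/2}V(X_t)$ is a supermartingale under $\pi$, and from any state
\begin{equation}\label{eq:tail}
\PP(\Phi_t\le gt/4)\le2e^{-gt/(4GH)}.
\end{equation}
Write $a_m=g\tau_m$. By \eqref{eq:long}, on $\mathcal E$ an episode of level $m+1>m^*$ lasts beyond $\tau_m$ and has pseudo-regret at most $a_m/4$. Apply \eqref{eq:tail} with $t=\tau_m$ at the start of each of the first $K$ episodes. The expected contribution of long suboptimal episodes on $\mathcal E$ is then at most
\[
K\sum_{m\ge m^*}a_me^{-a_m/(4GH)}.
\]
For $m\ge m^*$ we have $a_m\ge\beta_m\ge\log(dHT)$, so $K\le Cd\,a_m^2$. Also $a_{m+1}\ge2a_m$. The contribution is therefore at most $Cd\sum_ma_m^3e^{-a_m/(4GH)}\le Cd(GH)^3$. \qed

\section{The Minimax Regret on a Coarse Grid}\label{sec:sharp}

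For $\Delta\ge S$, the leading terms in Theorem~\ref{thm:LB1} and Corollary~\ref{cor:UB}(i) differ by $\sqrt A$ and logarithmic factors. We now remove the factor $\sqrt A$ on $\cH_G$.

\subsection{Main result}

\begin{theorem}\label{thm:sharp}
Let $\Delta\ge1$. There are a fixed polynomial $\mathcal P$ and a snapshot algorithm, given $H$, $G$ and $T$, such that for every $\cM\in\cH_G$ and every initial state,
\[
\E R_T\le C\sqrt{SAHT\big(S\log A+\log(HT)\big)}+\mathcal P(S,A,G)\,H\Delta\log^2(HT).
\]
Consequently, if $H\ge4$, $G\ge H+3S$ and $\Delta\ge S$, then for all sufficiently large $T$ the minimax regret of snapshot algorithms over $\cH_G$ is $\widetilde\Theta(S\sqrt{AHT})$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:sharp}}

The generator may not be identifiable, but the stationary laws of all $A^S$ policies can be learned from at most $SA$ of them. What remains is a linear bandit whose misspecification is proportional to the gaps. We solve it by phased elimination \cite[Chapter~22]{LS}, whose tolerance to such misspecification was observed in \cite{LTWW}. Put
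\[
\gamma=\frac1{48\sqrt d},\qquad\alpha=\frac\gamma{4G^3},\qquad\delta=\frac1{d^2HT^2},\qquad L=\log\frac{2A^S}\delta.
\]

\emph{Step 1: empirical frequencies.} Fix a policy $\pi$ and let $f$ be the indicator of a state. Take $u$ from \eqref{eq:poisson} and $u'$ from Lemma~\ref{lem:alias}. Given $X_0$, the variables
\[
\int_0^\Delta\!f(X_t)\,dt-\Delta\mu_\pi f+u(X_\Delta)-u(X_0),\qquad
\int_0^\Delta\!f(X_t)\,dt-\Delta f(X_0)+u'(X_\Delta)-u'(X_0)
\]
have mean zero and are bounded by $9SG\Delta$. Let $t_0=\Delta\lceil CS^4G^2\alpha^{-2}\log(S/\delta)\rceil$ with $C$ large enough. Azuma's inequality shows that a run of any prescribed length $t\ge t_0$ on the grid is \emph{accurate} with probability at least $1-\delta$. By this we mean that both the fractions of time and the fractions of snapshots in the various states are within $\alpha$ of $\mu_\pi$ in $\ell^1$. Since $\mu_\pi(s)\ge1/G$, an accurate run satisfies
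\begin{equation}\label{eq:accurate}
|\Phi_t/t-\mu_\pi\cdot\phi^*|\le\gamma\,\mu_\pi\cdot\phi^*.
\end{equation}

\emph{Step 2: all stationary laws.} Let $\Sigma$ consist of a fixed policy $\sigma_0$ and the $S(A-1)$ policies that differ from it at one state. Run each of them for time $t_0$. Choose any model $\widehat\cM\in\cH_G$ whose stationary laws for $\Sigma$ are within $\alpha$ of the snapshot frequencies in $\ell^1$, or an arbitrary model in $\cH_G$ if there is none. Let $\hat\mu_\pi$ be its stationary laws, viewed on $\cS\times\cA$. If the runs are accurate, then $\|\hat\mu_\sigma-\mu_\sigma\|_1\le2\alpha$ for $\sigma\in\Sigma$. We claim that in this case
\begin{equation}\label{eq:features}
|\hat\mu_\pi-\mu_\pi|\le\gamma\mu_\pi\quad\text{entrywise, for every policy }\pi.
\end{equation}

If $\sigma$ modifies $\sigma_0$ by using $a$ at $s$, put $b_\sigma=\hat\mu_\pi(s,a)/\hat\mu_\sigma(s,a)$. These coefficients are nonnegative and sum to at most $G$. The vector $\hat\mu_\pi-\sum_{\sigma\ne\sigma_0}b_\sigma\hat\mu_\sigma$ is supported on the pairs of $\sigma_0$ and solves the balance equations of $\widehat\cM$. By irreducibility it is a multiple of $\hat\mu_{\sigma_0}$. Comparing total masses, we obtain $\hat\mu_\pi=\sum_{\sigma\in\Sigma}b_\sigma\hat\mu_\sigma$ with $\sum_\sigma|b_\sigma|\le2G$.

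Let $u$ solve \eqref{eq:poisson} in the true model, for $\pi$ and the indicator $f$ of a state. Put $\psi(s,a)=\lambda(s,a)[\sum_jp(j|s,a)u(j)-u(s)]$. Then $|\psi|\le G$, and $\mu_\sigma\cdot\psi=0$ for every $\sigma$. Hence
\[
|\mu_\pi f-\hat\mu_\pi f|=|\hat\mu_\pi\cdot\psi|=\Big|\sum_\sigma b_\sigma(\hat\mu_\sigma-\mu_\sigma)\cdot\psi\Big|\le4G^2\alpha=\gamma/G.
\]
This proves \eqref{eq:features}.

\emph{Step 3: elimination.} Let $\Pi_0$ contain all policies. In phase $m=0,1,\dots$, the Kiefer--Wolfowitz theorem \cite[Theorem~21.1]{LS} provides a distribution $q$ on at most $d^2$ policies of $\Pi_m$ such that $\hat\mu_\pi^\top V^+\hat\mu_\pi\le d$ for all $\pi\in\Pi_m$. Here $V=\sum_\sigma q_\sigma\hat\mu_\sigma\hat\mu_\sigma^\top$, its range contains all these $\hat\mu_\pi$, and $V^+$ is its pseudo-inverse. For $\pi\in\Pi_m$, the coefficients $c_\sigma=q_\sigma\hat\mu_\pi^\top V^+\hat\mu_\sigma$, with $\sigma$ in the support of $q$, satisfy
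\[
\sum_\sigma c_\sigma\hat\mu_\sigma=\hat\mu_\pi,\quad\sum_\sigma c_\sigma=1,\quad\sum_\sigma\frac{c_\sigma^2}{q_\sigma}\le d,\quad\sum_\sigma|c_\sigma|\le\sqrt d,\quad|c_\sigma|\le dq_\sigma.
\]
Let $N_m=5000Hd(4^mL+2^md^2)$. Run each such $\sigma$ for a time $t_\sigma$ equal to $\max\{q_\sigma N_m,t_0\}$ rounded up to the grid, and let $y_\sigma$ be the reward obtained. Set
\[
\hat\rho^\pi=\sum_\sigma c_\sigma\frac{y_\sigma}{t_\sigma},\qquad
\Pi_{m+1}=\Big\{\pi\in\Pi_m:\ \hat\rho^\pi\ge\max_{\pi'\in\Pi_m}\hat\rho^{\pi'}-2^{-m-2}\Big\}.
\]

Suppose that $\Pi_m$ contains an optimal policy and that $\mu_\pi\cdot\phi^*\le2^{-m}$ on $\Pi_m$. This is true for $m=0$. With $\xi^\sigma$ and $\Phi^\sigma$ referring to the run of $\sigma$,
\[
\hat\rho^\pi-\rho^\pi=\sum_\sigma c_\sigma\frac{\xi^\sigma}{t_\sigma}-\sum_\sigma c_\sigma\Big(\frac{\Phi^\sigma}{t_\sigma}-\hat\mu_\sigma\cdot\phi^*\Big)-(\hat\mu_\pi-\mu_\pi)\cdot\phi^*.
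\]
If the runs are accurate, \eqref{eq:accurate} and \eqref{eq:features} bound the last two terms by $(2\sqrt d+1)\gamma2^{-m}\le2^{-m}/16$ in total. For the first term, put $z=48\cdot2^mL$ and apply \eqref{eq:mgf1} to the successive runs with $\eta=\pm zc_\sigma/t_\sigma$. This is allowed because $|\eta|\le zd/N_m\le1/(2H)$. By Markov's inequality and a union bound, with probability at least $1-\delta$, every $\pi\in\Pi_m$ satisfies
\[
\Big|\sum_\sigma c_\sigma\frac{\xi^\sigma}{t_\sigma}\Big|\le\frac{2Hzd}{N_m}+\frac{2Hd^3}{N_m}+\frac Lz\le\frac{2^{-m}}{16}.
\]
Thus $|\hat\rho^\pi-\rho^\pi|\le2^{-m}/8$ on $\Pi_m$. The optimal policy survives, and every survivor has gap at most $2^{-m-1}$. This closes the induction.

\emph{Step 4: regret.} Only phases $m\le M$ can start before $T$. Since pseudo-regret is nondecreasing, we may let the last of them run to its end. The events used above fail with total probability at most $Cd^2T\delta$, which contributes at most $C$ to $\E\Phi_T$. When they hold, Step 2 costs at most $dHt_0$. By \eqref{eq:accurate}, phase $m$ costs at most
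\[
2^{1-m}(N_m+2d^2t_0)\le C\big(2^mHdL+Hd^3+d^2t_0\big).
\]
If phase $m\ge1$ starts before $T$, then $N_{m-1}\le T$, so $2^m\le\sqrt{T/(HdL)}$. Summing over phases and using \eqref{eq:decomp}, we obtain
\[
\E R_T\le C\sqrt{HdLT}+CHdL+dHt_0+C(M+1)(Hd^3+d^2t_0).
\]
Since $L\le C(S\log A+\log(HT))$, this is the stated upper bound. The minimax assertion follows from it and Theorem~\ref{thm:LB1}. \qed

\section{Conclusion}\label{sec:conc}

An average-reward CTMDP can be learned without observing its transitions or holding times. Snapshots of the state and the accumulated reward on any fixed grid give $\sqrt T$ regret with a leading term independent of the grid, and logarithmic regret on irreducible models. On uniformly irreducible models, a coarse grid costs a factor $\sqrt S$ in minimax regret, up to logarithms.

Several questions remain. Our algorithms use a known bound on the bias span, and we do not know polynomial-time implementations of them. Without Assumption~\ref{as:irr}, the upper and lower bounds differ by $\sqrt A$. We have not determined the minimax regret for $\Delta<S$, or the best dependence of the additive term on $S$ and $A$.

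\end{document}
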